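# Can a stronger ally hurt the leader? Comparative statics of the linear-quadratic mixed Stackelberg-zero-sum game with regime switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prompted by the green finance model of Huang, Li, Xu and Zheng, we ask whether a Stackelberg leader gains when the zero-sum game between its two followers is tilted in its favor. The state is scalar, the controls act on the drift, there is no terminal cost, and all players use the same state weights. The minimizing follower is thus the leader's ally, and the maximizing follower is its adversary.

Weakening the adversary can raise the leader's cost, but by a factor of at most $4/3$ if the ally dominates afterwards. This constant is sharp when time-dependent data and forcing are allowed. Strengthening the ally can raise the cost by an arbitrary factor. Suppose, however, that the system is unforced, its coefficients depend only on the regime, its uncontrolled growth rates are nonpositive, the ally dominates, and the leader's efficiency is at most a fixed multiple of the followers' net efficiency. With $m$ regimes, the worst factor over all horizons, transition rates and coefficients is then of exact order $2^m$, and of exact order $4^m$ if conditional mean-field terms are allowed. The proof rests on a sharp sensitivity estimate for coupled Riccati equations. We apply the results to the green finance problem.

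## 1. Introduction

### 1.1. Motivation

Regime switching diffusions describe systems whose environment changes abruptly, such as a market that alternates between bull and bear phases. Huang, Li, Xu and Zheng [10] use them to model two firms competing for a fixed pool of green subsidies. The state is the gap between the firms' shares. The lagging Firm 1 tries to close the gap, and Firm 2 tries to widen it. The government moves first and also wants a small gap.

The government therefore has an ally and an adversary among its followers. It seems plain that it should welcome a technology that makes Firm 1 more efficient, or a rule that handicaps Firm 2. Yet a firm that expects to be efficient in a later regime postpones its investment. The firm saves effort, which the government does not count, and the gap stays open for longer. We ask how much the leader can lose in this way.

### 1.2. Notations and problem formulation

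#### 1.2.1. Notations

Let $W$ be a scalar Brownian motion. Let $\alpha$ be an independent Markov chain on $\mathcal M=\{1,\dots,m\}$ with generator $\Lambda=(\lambda_{ij})$ and $\alpha_0=i_0$. They generate the filtration $\mathbb F$. Put $\mathbb H=L^2_{\mathbb F}(0,T;\mathbb R)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

We write $\widehat h(t)=\mathbb E[h(t)\mid\mathcal F^\alpha_{t-}]$ and $\check h=h-\widehat h$. The map $h\mapsto\widehat h$ is an orthogonal projection of $\mathbb H$. Coefficients are bounded deterministic functions of $(t,\alpha_{t-})$ and act on $\mathbb H$ by multiplication. We set $\widetilde A=A+\bar A$, $\widetilde C=C+\bar C$ and $\widetilde Q=Q+\bar Q$.

#### 1.2.2. Problem formulation

For controls $u_L,u_1,u_2\in\mathbb H$ and a forcing term $b\in\mathbb H$, the state satisfies $x(0)=x_0$ and

$$dx=\big[Ax+\bar A\widehat x+\sqrt n\,u_L+\sqrt{s_1}\,u_1+\sqrt{s_2}\,u_2+b\big]dt+\big[Cx+\bar C\widehat x\big]dW. \tag{1.1}$$

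The cost functionals are

$$J_F=\frac12\mathbb E\int_0^T\big[Qx^2+\bar Q\widehat x^2+u_1^2-u_2^2\big]dt,\qquad J_L=\frac12\mathbb E\int_0^T\big[Qx^2+\bar Q\widehat x^2+u_L^2\big]dt,$$

where $Q,\widetilde Q,n,s_1,s_2\ge0$. Given $u_L$, the followers play an open-loop saddle point of $J_F$, with Follower 1 minimizing. The leader anticipates this and minimizes $J_L$. Denote its value by $V_L$, and denote the followers' value at $u_L=0$ by $V_F$.

This is the game of [10] with equal state weights, no terminal or cross weights, and no control or additive term in the diffusion. The controls have been normalized. In the notation of [10],

$$n=B_LR_L^{-1}B_L^\top,\qquad s_1=B_{F,1}R_{F,1}^{-1}B_{F,1}^\top,\qquad s_2=-B_{F,2}R_{F,2}^{-1}B_{F,2}^\top .$$

We call these the players' *efficiencies*, and $s=s_1-s_2$ the *net efficiency*. The ally *dominates* if $s\ge0$.

An *improvement* replaces $(s_1,s_2)$ by $(s_1',s_2')$ with $s_1'\ge s_1$ and $0\le s_2'\le s_2$, and changes nothing else. Primes always refer to the improved game.

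**Problem (CS).** How large can $V_L'/V_L$ be?

### 1.3. Literature review and contributions of this paper

Yong [15] studied stochastic linear-quadratic (LQ) Stackelberg games. Lv et al. [13] added regime switching and conditional mean-field terms, and Huang et al. [10] added the two zero-sum followers. Guo et al. [9] recently treated the single-player problem with indefinite weights. These works construct equilibria or optimal controls for fixed data. Glizer and Turetsky [8] analyzed a deterministic Stackelberg game in the limit of cheap follower control. We use the Hilbert space method, as Mou and Yong [14] did for zero-sum games and Freiling et al. [6] did for Stackelberg games.

Harmful improvements are known in other games. Examples are Lahiri and Ono [11] for Cournot competition and Li and Morse [12] for power allocation. Başar and Zhu [1] and Carmona et al. [2] studied the price of anarchy in LQ games, and Chiu and Hale [3] showed that privacy noise can benefit a player.

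The closest general tool for Problem (CS) is the Kantorovich-type inequality of Fujii et al. [7]. It states that $I\le X\le hI$ and $X\le Y$ imply $X^2\le\frac{(1+h)^2}{4h}Y^2$. Combined with Proposition 3.1 below, it bounds $V_L'/V_L$ by a quantity that grows without limit with the ally's efficiency.

Exponents of the form $2^{-m}$ arise from nested square roots in decomposable critical branching processes (Foster and Ney [5]) and in monotone polynomial systems (Esparza et al. [4]). Our extremal examples borrow that pattern. To our knowledge, neither Problem (CS) nor the uniform estimate of Section 2 has been considered before.

The contributions are as follows.

- For autonomous coupled scalar Riccati equations, we bound the elasticity of the solution with respect to the state weight from below. With nonpositive growth rates, the best bound is $2^{-m}$, or $4^{-m}$ with mean-field terms. The quadratic coefficients may have either sign.
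- Under the hypotheses listed in the abstract, we find the best lower bound for $V_L/V_F$, and we show that the answer to Problem (CS) has exact order $2^m$ or $4^m$. The ratio is unbounded, with at most two regimes, if the hypothesis on time dependence, on growth, or on the leader's efficiency is dropped.
- Without those three hypotheses, we prove that weakening the adversary, so that the ally dominates, costs the leader a factor of at most $4/3$. This constant is sharp.

Section 2 treats the Riccati equations, Section 3 the game, and Section 4 the green finance problem. Section 5 concludes. The proofs are in the appendices.

## 2. Sensitivity of coupled Riccati equations with regime switching

**Assumption (H1).** All coefficients and efficiencies, including those of an improvement, depend only on the regime, and $b=0$.

**Assumption (H2).** The growth rates $2A+C^2$ and $2\widetilde A$ are nonpositive.

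Under (H1), multiply the state weights by $\theta>0$ and let $t$ denote the time remaining. The followers' Riccati equations are

$$\begin{cases}\dot P_i=(\Lambda P)_i+\big(2A(i)+C(i)^2\big)P_i-s(i)P_i^2+\theta Q(i),\\[2pt] \dot\Pi_i=(\Lambda\Pi)_i+2\widetilde A(i)\Pi_i-s(i)\Pi_i^2+\widetilde C(i)^2P_i+\theta\widetilde Q(i),\\[2pt] P_i(0)=\Pi_i(0)=0,\qquad i\in\mathcal M.\end{cases}\tag{2.1}$$

Here $P$ and $\Pi$ correspond to $P_F$ and $P_F+\bar P_F$ in [10]. Put $\omega=\max_i(2A(i)+C(i)^2)^+$ and $\widetilde\omega=\max_i(2\widetilde A(i))^+$, and define

$$\varepsilon=\begin{cases}2^{-m}e^{-\omega T}&\text{without mean-field terms, that is, if }\bar A=\bar C=\bar Q=0,\\ 4^{-m}e^{-(\omega+\widetilde\omega)T}&\text{otherwise.}\end{cases}$$

Under (H2), $\varepsilon$ is $2^{-m}$ or $4^{-m}$.

**Theorem 2.1.** *Let (H1) hold, with no condition on the sign of $s$.*

*(i) If (2.1) has a solution on $[0,T]$, then $\theta\,\partial_\theta\Pi_i(t)\ge\varepsilon\,\Pi_i(t)\ge0$ for all $t\in[0,T]$ and $i\in\mathcal M$.*

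*(ii) Under (H2), both values of $\varepsilon$ are optimal for every $m$. More precisely, in each of the two classes there are systems with $s\equiv1$ for which $\Pi_1(T;\theta)/\Pi_1(T;1)$ is arbitrarily close to $\theta^\varepsilon$ on any given finite set of $\theta$.*

*Proof:* See Appendix A. □

## 3. Comparative statics of the LQ mixed Stackelberg-zero-sum game

### 3.1. Value of the zero-sum game for two followers

Put $\eta=\sqrt Q\,\check x+\sqrt{\widetilde Q}\,\widehat x$. By linearity,

$$\eta=\xi+K\big(\sqrt n\,u_L+\sqrt{s_1}\,u_1+\sqrt{s_2}\,u_2\big),$$

where $\xi\in\mathbb H$ and the bounded operator $K$ do not depend on the efficiencies. The costs become

$$2J_F=\|\eta\|^2+\|u_1\|^2-\|u_2\|^2,\qquad 2J_L=\|\eta\|^2+\|u_L\|^2 .$$

Define

$$M_k=Ks_kK^*,\qquad M=M_1-M_2,\qquad N=KnK^*,\qquad D=I+M .$$

**Assumption (H3).** $M_2\le I$, and $D\ge\delta I$ for some $\delta>0$.

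**Assumption (H4).** $M_2\le I$ and $s\ge0$.

The condition $M_2\le I$ says that $J_F$ is concave in $u_2$, which is necessary for a saddle point. Assumption (H3) holds whenever $\|M_2\|<1$. Assumption (H4) follows from (F1) and (F3) of [10], and it implies (H3) with $\delta=1$. Both assumptions pass to any improvement, with the same $\delta$.

**Proposition 3.1.** *Under (H3), the followers have a unique saddle point for every $u_L$. It is characterized by*

$$u_1=-\sqrt{s_1}\,K^*\eta,\qquad u_2=\sqrt{s_2}\,K^*\eta. \tag{3.1}$$

*The leader has a unique optimal control, and*

$$2V_F=\langle\xi,D^{-1}\xi\rangle,\qquad 2V_L=\langle\xi,(D^2+N)^{-1}\xi\rangle. \tag{3.2}$$

An improvement increases $D$, so $V_F'\le V_F$. The same reasoning fails for $V_L$, because squaring does not preserve the order of operators.

**Proposition 3.2.** *Let (H1) and (H3) hold, and put $\varphi(\theta)=\langle\xi,(\theta^{-1}I+M)^{-1}\xi\rangle$. Then $\theta^{-\varepsilon}\varphi(\theta)$ is nondecreasing on $(0,1]$. Under (H4), it is nondecreasing on $(0,\infty)$, and $\varphi(\theta)=\Pi_{i_0}(T;\theta)x_0^2$.*

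*Proof of Propositions 3.1 and 3.2:* See Appendix B. □

### 3.2. Value for the leader

Fix $\kappa>0$, define $\ell>0$ by $\cosh\ell=1+\kappa/2$, and put

$$\rho_0=\frac{\kappa}{1-(1+\kappa)^{-\varepsilon}},\qquad \rho=\frac{\sinh\ell}{\sinh(\varepsilon\ell)} .$$

We first compare the two values. Part (i) allows the dominant follower to change with the regime.

**Theorem 3.1.** *Let (H1) hold.*

*(i) If (H3) holds and $n\le\kappa s_1$, then $V_F/\rho_0\le V_L\le V_F/\delta$.*

*(ii) If (H4) holds and $n\le\kappa s$, then $V_F/\rho\le V_L\le V_F$.*

*(iii) Among the games in (ii) that satisfy (H2), the constant $\rho$ is optimal for every $m$ and $\kappa$, both without and with mean-field terms.*

*Proof:* See Appendix C. □

Consider all games with $m$ regimes that satisfy (H1), (H2), (H4), $n\le\kappa s$ and $V_L>0$. Let $\bar\Gamma_m(\kappa)$ be the supremum of $V_L'/V_L$ over these games and their improvements. Let $\Gamma_m(\kappa)$ be the same supremum over the games without mean-field terms.

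**Theorem 3.2.** *Every improvement satisfies $V_L'\le(\rho_0/\delta)V_L$ under the hypotheses of Theorem 3.1(i), and $V_L'\le\rho V_L$ under those of Theorem 3.1(ii). Moreover,*

$$\frac{2^m}{66}\le\Gamma_m(\kappa)\le\frac{\sinh\ell}{\ell}\,2^m,\qquad \frac{4^m}{1600}\le\bar\Gamma_m(\kappa)\le\frac{\sinh\ell}{\ell}\,4^m .$$

*The lower bounds are obtained by raising $s_1$ in a single regime.*

*Proof:* See Appendix D. □

**Remark 3.1.** The effect requires efficiencies that vary. If $s$, $s'$ and $n$ are constants, then $D$, $D'$ and $N$ are all functions of $KK^*$, and (3.2) gives $V_L'\le V_L$.

A change in the adversary alone has a much smaller effect. The next theorem needs neither (H1), nor (H2), nor a bound on $n$.

**Theorem 3.3.** *Let (H3) hold, and let $s_1'=s_1$ and $0\le s_2'\le\min(s_1,s_2)$. Then*

$$V_L'\le\tfrac43\,V_L .$$

*The constant is optimal in this class, in which time-dependent efficiencies and forcing are allowed.*

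*Proof:* See Appendix E. □

For the ally, none of these three restrictions can be removed.

**Proposition 3.3.** *Let $s_2=0$ and $b=C=0$, with no mean-field terms. The ratio $V_L'/V_L$ is unbounded in each of the following classes:*

*(a) $m=1$, $A=n=0$, and time-dependent efficiencies;*

*(b) $m=2$, (H1), $n=0$ and $A\le1$;*

*(c) $m=2$, (H1), $A=0$, and no relation between $n$ and $s$.*

*Proof:* See Appendix F. □

## 4. Green finance problem

The green finance problem of [10] has

$$A=a_0,\quad\bar A=\bar a_0,\quad C=c_0,\quad Q=q_f>0,\quad\bar C=\bar Q=b=0,\quad s_k=\frac{b_{f,k}^2}{r_{f,k}},\quad n=\frac{b_l^2}{r_l}.$$

The government's cost is $\frac12\mathbb E\int_0^T(\bar q_l\widehat x^2+u_L^2)dt$, so its weights differ from those of the firms. Denote its value by $V_G$. The upper bound survives this difference.

**Theorem 4.1.** *Let (H1) and (H4) hold, with $n\le\kappa s$ and $0<\gamma_-\le\bar q_l/q_f\le\gamma_+$. Put $\nu=Te^{\omega T}\max_iq_f(i)\cdot\max_i\big(c_0(i)^2/q_f(i)\big)$. Then every improvement satisfies*

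$$V_G'\le\gamma_+\max\Big\{\frac{1+2\nu}{\gamma_-},\,1+\frac\kappa2\Big\}\,\rho\,V_G .$$

*Proof:* See Appendix F. □

The bound does not involve the transition rates, and the efficiencies enter only through $\kappa$.

Example (b) of Appendix F shows the effect in a market with two regimes. A bear market turns, at rate one, into a permanent bull market with $a_0=1$. Only the gap in the bull market is penalized, with $q_f=\bar q_l=1$ there; this is a limiting case of positive weights. Take $c_0=n=s_2=0$ and $x_0=1$, so that $V_G=V_L$. Firm 1 has efficiency $1$ in the bear market and $\sigma$ in the bull market. Then

$$\lim_{T\to\infty}2V_G=\frac1{2\sqrt{1+\sigma}}\Big(1+4\,\frac{1+\sqrt{1+\sigma}}{\sigma}\Big)^{-1/2}. \tag{4.1}$$

This is about $0.018$ at $\sigma=0.01$ and about $0.112$ at $\sigma=3$. A firm that will be nearly helpless in the bull market closes the gap beforehand. Making it 300 times more efficient there raises the government's cost more than sixfold.

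## 5. Conclusion and outlook

The two ways of tilting the followers' game have very different worst cases. Weakening the adversary costs the leader a factor of at most $4/3$ when the ally dominates afterwards. Under (H1), (H2), (H4) and $n\le\kappa s$, strengthening the ally can cost a factor of order $2^m$, or $4^m$ with mean-field terms, and no more.

We have not determined how $\Gamma_m(\kappa)$ depends on $\kappa$, or whether $4/3$ remains optimal under (H1). Vector states would need a replacement for Lemma A.1, whose proof is scalar.

## Appendix A

**Lemma A.1.** *Let $a_i,\sigma_i\in\mathbb R$, $\bar a=\max_ia_i^+$ and $0<\beta\le1$. Let $g_i\in C^1[0,T]$ be nonnegative and nondecreasing, and let $h_i\in C[0,T]$ satisfy $h_i\ge\beta g_i$. Suppose that $p(0)=v(0)=0$ and, on $[0,T]$,*

$$\dot p_i=(\Lambda p)_i+a_ip_i-\sigma_ip_i^2+g_i,\qquad \dot v_i=(\Lambda v)_i+a_iv_i-2\sigma_ip_iv_i+h_i .$$

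*Then each $p_i$ is nonnegative and nondecreasing, and $v_i(t)\ge\beta2^{-m}e^{-\bar at}p_i(t)$.*

*Proof of Lemma A.1:*

**Step 1.** Both $\dot p$ and $v$ solve linear systems with nonnegative off-diagonal coefficients, sources and initial values. Hence $\dot p\ge0$ and $v\ge0$.

Adding the same small positive constant to every $g_i$ and $h_i$ preserves the hypotheses. By continuous dependence, we may therefore assume $g_i(0)>0$. Then $p_i>0$ on $(0,T]$, and we can define

$$r_i=\frac{v_i}{p_i},\qquad c_i=e^{\bar at}\frac{v_i}{p_i^2},\qquad E_i=c_ip_i=e^{\bar at}r_i .$$

As $t\downarrow0$, we have $p_i\sim g_i(0)t$ and $v_i\sim h_i(0)t$, so $c_i\to+\infty$.

**Step 2.** The terms containing $\sigma_i$ cancel in the derivative of $c_i$:

$$e^{-\bar at}p_i^2\,\dot c_i=\dot v_i-2r_i\dot p_i+\bar av_i=\sum_{j\ne i}\lambda_{ij}\big(v_j+v_i-2r_ip_j\big)+(\bar a-a_i)v_i+h_i-2r_ig_i .$$

Suppose that $\dot c_i\le0$ and $E_i<\beta/2$ at some time. Then $h_i-2r_ig_i>0$, so $v_j+v_i<2r_ip_j$ for some $j\neq i$. This gives $r_j<2r_i$. With $z=p_j/p_i$, it also gives $v_j<(2z-1)v_i\le z^2v_i$. At that time, therefore,

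$$E_j<2E_i\qquad\text{and}\qquad c_j<c_i. \tag{A.1}$$

**Step 3.** Suppose that $E_{i_1}(t_0)<\beta2^{-m}$ for some $i_1$ and $t_0>0$. We construct regimes and times inductively. Let $k\le m$, and assume $E_{i_k}(t_{k-1})<\beta2^{k-1-m}$.

Let $t_k$ minimize $c_{i_k}$ on $(0,t_{k-1}]$. It exists by Step 1, and $\dot c_{i_k}(t_k)\le0$. Since $p_{i_k}$ is nondecreasing,

$$E_{i_k}(t_k)\le E_{i_k}(t_{k-1})<\beta2^{k-1-m}\le\beta/2 .$$

By (A.1), there is a regime $i_{k+1}$ with $E_{i_{k+1}}(t_k)<\beta2^{k-m}$ and $c_{i_{k+1}}(t_k)<c_{i_k}(t_k)$.

We obtain regimes $i_1,\dots,i_{m+1}$ and times $t_0\ge\dots\ge t_m>0$ for which the numbers $\mu_k=\min_{(0,t_{k-1}]}c_{i_k}$ decrease strictly. Two of the regimes coincide, say $i_k=i_l$ with $k<l$. Then $\mu_l$ is the minimum of the same function over a subinterval, so $\mu_l\ge\mu_k$. This is a contradiction. □

*Proof of Theorem 2.1:* (i) Apply the lemma to $p=P$ and $v=\theta\partial_\theta P$, with $g=h=\theta Q$ and $\beta=1$. It shows that $P$ is nonnegative and nondecreasing, and that $\theta\partial_\theta P\ge2^{-m}e^{-\omega T}P$. Without mean-field terms $\Pi=P$, and we are done. Otherwise, apply the lemma to $p=\Pi$ and $v=\theta\partial_\theta\Pi$, with

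$$g=\theta\widetilde Q+\widetilde C^2P,\qquad h=\theta\widetilde Q+\widetilde C^2\theta\partial_\theta P,\qquad\beta=2^{-m}e^{-\omega T}.$$

(ii) Read the indices modulo $m$, and let the chain move from $k$ to $k+1$ at rate one. Take $s\equiv1$, $\bar C=\bar Q=0$ and $\bar A=-A=C^2/2$, so that both growth rates vanish. Each system in (2.1) has the form

$$\dot p_k=p_{k+1}-p_k-p_k^2+g_k .$$

Summing over $k$ shows that $P$, and then $\Pi$, stay bounded. Being nondecreasing, they converge as $T\to\infty$ to nonnegative solutions of

$$p_k+p_k^2=p_{k+1}+g_k .$$

In this algebraic system, let $g_j\to\infty$ while the other sources stay bounded. Since $\sum_kp_k^2=\sum_kg_k$, every $p_k$ is $O(\sqrt{g_j})$. The $j$th equation gives $p_j\sim\sqrt{g_j}$. Going backwards around the cycle, we obtain

$$p_{j-k}\sim g_j^{\,2^{-k-1}},\qquad0\le k\le m-1. \tag{A.2}$$

For the class without mean-field terms, take $C=0$ and $Q=R\,\mathbf 1_{\{m\}}$. Then $\Pi_1(\infty)\sim(\theta R)^{2^{-m}}$ as $R\to\infty$.

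For the other class, take $Q=R\,\mathbf 1_{\{m-1\}}$ and $C^2=\gamma\mathbf 1_{\{m\}}$. By (A.2), $P_m(\infty)\sim(\theta R)^{2^{-m}}$ as $R\to\infty$, and $P$ does not depend on $\gamma$. For fixed large $R$, (A.2) also gives $\Pi_1(\infty)\sim(\gamma P_m(\infty))^{2^{-m}}$ as $\gamma\to\infty$. Letting $T$, $\gamma$ and $R$ tend to infinity in this order yields $\Pi_1(T;\theta)/\Pi_1(T;1)\to\theta^{4^{-m}}$. □

## Appendix B

*Proof of Proposition 3.1:* The functional $J_F$ is convex in $u_1$. It is concave in $u_2$ because $\|K\sqrt{s_2}\|^2=\|M_2\|\le1$. Its saddle points are therefore its stationary points, which are given by (3.1). Substituting (3.1) into the formula for $\eta$ yields

$$D\eta-K\sqrt n\,u_L=\xi, \tag{B.1}$$

which has a unique solution $\eta$. At the saddle point $2J_F=\langle\eta,D\eta\rangle$, and this gives $V_F$.

The leader seeks the solution $(\eta,u_L)$ of (B.1) with least norm. The row operator $\mathcal T=(D,\,-K\sqrt n)$ satisfies $\mathcal T\mathcal T^*=D^2+N\ge\delta^2I$. Hence that solution is $\mathcal T^*(D^2+N)^{-1}\xi$, and this gives $V_L$. □

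*Proof of Proposition 3.2:* Delete the regimes that cannot be reached from $i_0$. This changes neither $\varphi$ nor $\Pi_{i_0}$, and it can only increase $\varepsilon$.

Under (H3), fix $\theta\in(0,1)$. Under (H4), fix any $\theta>0$ and replace $(s_1,s_2)$ by $(s,0)$, which leaves $M$ unchanged. In both cases $\theta\|M_2\|<1$. By Proposition 3.1, the game with $u_L=0$ and payoff $\theta\|\eta\|^2+\|u_1\|^2-\|u_2\|^2$ has a saddle point, with value $\varphi(\theta)$.

Let $f$ denote the control term in the drift of (1.1). Since $W$ and $\alpha$ are independent,

$$d\widehat x=(\widetilde A\widehat x+\widehat f)dt,\qquad d\check x=(A\check x+\check f)dt+(C\check x+\widetilde C\widehat x)dW. \tag{B.2}$$

Suppose that (2.1) is solvable on $[0,T-t]$. Start the state at time $t$ from a square-integrable $\mathcal F_t$-measurable $\chi$. At time $r$, evaluate $P$ and $\Pi$ at time $T-r$ and regime $\alpha_r$, and put $y=P\check x+\Pi\widehat x$. Itô's formula for $P\check x^2+\Pi\widehat x^2$ gives

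$$\mathbb E\int_t^T(\theta\eta^2+u_1^2-u_2^2)dr=\mathbb E\big[P\check\chi^2+\Pi\widehat\chi^2\big]+\mathbb E\int_t^T\big[(u_1+\sqrt{s_1}\,y)^2-(u_2-\sqrt{s_2}\,y)^2\big]dr. \tag{B.3}$$

Take $u_1=0$ and the feedback $u_2=\sqrt{s_2}\,y$. Let $\xi_\chi$ be the process $\eta$ of the uncontrolled system started from $\chi$, and extend all processes by zero before $t$. Then

$$\mathbb E\big[P\check\chi^2+\Pi\widehat\chi^2\big]\le\theta\|\xi_\chi+K\sqrt{s_2}\,u_2\|^2-\|u_2\|^2\le\frac{\theta\|\xi_\chi\|^2}{1-\theta\|M_2\|}\le c\,\mathbb E\chi^2,$$

with $c$ independent of $t$. For $t>0$, each event $\{\alpha_t=i\}$ has positive probability. The choices $\chi=W(t)\mathbf 1_{\{\alpha_t=i\}}$ and $\chi=\mathbf 1_{\{\alpha_t=i\}}$ give $P_i(T-t)\le c$ and $\Pi_i(T-t)\le c$. Both functions are nonnegative by Lemma A.1, so the solution extends to $[0,T]$.

Now use (B.3) with $t=0$. Against any $u_2$, the feedback $u_1=-\sqrt{s_1}\,y$ gives a payoff of at most $\Pi_{i_0}(T)x_0^2$. Against any $u_1$, the feedback $u_2=\sqrt{s_2}\,y$ gives at least this amount. Hence $\varphi(\theta)=\Pi_{i_0}(T)x_0^2$.

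Theorem 2.1 now gives $\theta\partial_\theta\varphi\ge\varepsilon\varphi$. Under (H3), $\varphi$ is continuous at $\theta=1$, so the endpoint is included. □

## Appendix C

*Proof of Theorem 3.1:* The upper bounds follow from (3.2) and $D^2+N\ge\delta D$. They need no condition on $n$.

(i) Since $M_2\le I$, we have $N\le\kappa M_1\le\kappa D$. Moreover, $(D^2+\kappa D)^{-1}=\kappa^{-1}\big[D^{-1}-(D+\kappa I)^{-1}\big]$. By Proposition 3.2,

$$2V_L\ge\frac{\varphi(1)-\varphi\big((1+\kappa)^{-1}\big)}{\kappa}\ge\frac{1-(1+\kappa)^{-\varepsilon}}{\kappa}\,\varphi(1).$$

The claim follows because $\varphi(1)=2V_F$.

(ii) Now $N\le\kappa M$, and $D^2+\kappa M=(e^{-\ell}I+M)(e^{\ell}I+M)$. Partial fractions and Proposition 3.2 give

$$2V_L\ge\frac{\varphi(e^\ell)-\varphi(e^{-\ell})}{2\sinh\ell}\ge\frac{\sinh(\varepsilon\ell)}{\sinh\ell}\,\varphi(1). \tag{C.1}$$

(iii) Take the systems of Theorem 2.1(ii) with $i_0=1$, $x_0=1$, $s_1\equiv1$, $s_2=0$ and $n\equiv\kappa$. The first inequality in (C.1) is then an equality. The ratio of the two sides of the second is arbitrarily close to one. □

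## Appendix D

*Proof of Theorem 3.2:* We have $V_L'\le V_F'/\delta\le V_F/\delta$, with $\delta=1$ under (H4). All the upper bounds follow from Theorem 3.1 and $\sinh(\varepsilon\ell)\ge\varepsilon\ell$.

The lower bounds are trivial for $m\le2$, so let $m\ge3$. Take $x_0=1$, $i_0=1$ and $n=s_2=0$. Coefficients and transition rates not specified below are zero.

Here $\partial_\theta\varphi=\|(I+\theta M)^{-1}\xi\|^2$, so $\varphi$ is concave and $2V_L=\partial_\theta\varphi(1)$. If concave functions converge pointwise to a differentiable function, their derivatives converge too. It therefore suffices to compute limits of $\varphi$.

**Step 1.** Define

$$z_1=1,\qquad z_{k+1}=(1+2^{k-1})z_k,\qquad\sigma_k=\frac{2^{k-1}}{z_k},\qquad f_k(z)=z+\sigma_kz^2 .$$

Then $f_k(z_k)=z_{k+1}$. Also $\sigma_1=1$ and $\sigma_{k+1}=2(z_k^{-1}-z_{k+1}^{-1})$, so $\sum_k\sigma_k\le3$.

For $d\ge1$, let $F=f_1^{-1}\circ\dots\circ f_d^{-1}$ on $[0,\infty)$, and let $Z=z_{d+1}\ge2$. Write $F_z$ for the derivative of $F$. The chain rule gives

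$$F(Z)=1,\qquad ZF_z(Z)=\prod_{k=1}^d\frac{1+2^{k-1}}{1+2^k}=\frac2{1+2^d}. \tag{D.1}$$

Since $f_k^{-1}(z)\le z$, we also have

$$F(z)\le z,\qquad F_z(z)\ge\prod_{k=1}^d(1+2\sigma_kz)^{-1}\ge e^{-6z}. \tag{D.2}$$

**Step 2.** For the class without mean-field terms, let $d=m-1$ and $\lambda_{k,k+1}=1$ for $k\le d$. Take $Q=\mathbf 1_{\{m\}}$, $s(k)=\sigma_k$ for $k\le d$, and $s(m)=w^{-2}$. Lowering $w$ is an improvement. The equations are

$$\dot P_m=\theta-w^{-2}P_m^2,\qquad\dot P_k=P_{k+1}-f_k(P_k)\quad(k\le d).$$

As $T\to\infty$, we get $\varphi(\theta)\to F(w\sqrt\theta)$ and hence $2V_L\to\frac12wF_z(w)$.

By (D.1), this limit is at most $2^{-d}$ for $w=Z$. By (D.2), it is at least $1/(12e)$ for $w=1/6$. Thus $\Gamma_m(\kappa)\ge2^m/(24e)>2^m/66$.

**Step 3.** With mean-field terms, the same regimes can be used twice, once by $P$ and once by $\Pi$. Let $d=m-2$, $j=d+1$ and $0<\iota<1$. Take the rates

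$$\lambda_{k,k+1}=1\ \ (k<d),\qquad\lambda_{dj}=\iota,\qquad\lambda_{dm}=1-\iota,\qquad\lambda_{j1}=1 .$$

As before, $Q=\mathbf 1_{\{m\}}$, $s(k)=\sigma_k$ for $k\le d$, and $s(m)=w^{-2}$. In addition, set

$$s(j)=0,\qquad C(j)^2=Z/\iota,\qquad\bar A(j)=-A(j)=Z/(2\iota),\qquad\bar A(m)=-1/\iota .$$

Then (H2) holds, and $0\le\Pi_m\le\theta\iota/2$. For $k<d$, both $P$ and $\Pi$ satisfy $\dot p_k=p_{k+1}-f_k(p_k)$. With $U=\iota\Pi_j$, the remaining equations are

$$\begin{aligned}&\dot P_m=\theta-w^{-2}P_m^2,\qquad\dot P_d=(1-\iota)P_m+\iota P_j-f_d(P_d),\qquad\dot P_j=P_1-P_j,\\ &\dot U=ZP_j+\iota\Pi_1-U,\qquad\dot\Pi_d=U+(1-\iota)\Pi_m-f_d(\Pi_d).\end{aligned}$$

As $\iota\to0$ with $T$ fixed, the solutions converge to those of the triangular system obtained by setting $\iota=0$ and $\Pi_m=0$. Letting $T\to\infty$ afterwards gives

$$\varphi(\theta)\to F\big(ZF(w\sqrt\theta)\big),\qquad2V_L\to\tfrac12\,wZ\,F_z(w)\,F_z\big(ZF(w)\big).$$

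For $w=Z$, this limit is at most $2\cdot4^{-d}$ by (D.1). For $w=1/(9Z)$, it is at least $\frac1{18}e^{-1/3-2/3}$ by (D.2). Thus $\bar\Gamma_m(\kappa)\ge4^m/(576e)>4^m/1600$. □

**Remark D.1.** The examples do not need a passive leader. Any $n\le\kappa s$ can only lower $V_L$. It lowers $V_L'$ by a factor of at most $1+\kappa/4$, because $N\le\kappa M'\le\frac\kappa4(D')^2$.

## Appendix E

*Proof of Theorem 3.3:* We use the following inequality, which is known for orthogonal projections:

$$\|I-XY\|^2\le\tfrac43\qquad\text{whenever }0\le X\le I\text{ and }0\le Y\le I. \tag{E.1}$$

To verify it, take a vector $z$ and put $y=Yz$ and $v=Xy$. Expanding both sides shows that

$$\tfrac43\|z\|^2-\|z-v\|^2=\tfrac13\|z-2y+3v\|^2+\tfrac43\langle z-y,y\rangle+4\langle y-v,v\rangle .$$

The last two terms are nonnegative because $Y^2\le Y$ and $X^2\le X$.

Now put $X=M_2-M_2'$ and $Y=(D')^{-1}$. We have $0\le X\le I$ because $M_2\le I$, and $0\le Y\le I$ because $s'\ge0$. Since $D=(I-XY)D'$, inequality (E.1) gives $D^2\le\frac43(D')^2$. Hence $D^2+N\le\frac43\big((D')^2+N\big)$, and the bound follows from (3.2).

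For optimality, take $m=T=Q=1$ and $s_2'=n=0$, and let $A$, $C$ and the mean-field terms vanish. Then $Kf(t)=\int_0^tf(r)dr$. The Cauchy–Schwarz inequality gives $\|M_2\|\le\int_0^1s_2(r)(1-r)dr$.

The deterministic functions form an invariant subspace $L^2(0,1)$. On it,

$$M_k=\int_0^1s_k(r)\,\psi_r\otimes\psi_r\,dr,\qquad\psi_r=\mathbf 1_{[r,1]}. \tag{E.2}$$

The map $r\mapsto\psi_r$ is continuous. By concentrating $s_k$ near finitely many points, we can therefore approximate in norm any finite nonnegative combination of the operators $\psi_r\otimes\psi_r$.

Concentrate a large mass of $s_1$ near $0$. Then $Y=(I+M_1)^{-1}$ is close to the projection $Y_0$ onto the functions of mean zero. Concentrate a mass of $s_2$ slightly below $3/2$ near $1/3$. Then $\|M_2\|<1$, so (H3) holds, and $X=M_2$ is close to the projection $X_0$ onto the span of $\psi_{1/3}$.

The functions $\xi=x_0+Kb$ with deterministic $b$ are dense in $L^2(0,1)$. Over these data,

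$$\sup\frac{V_L'}{V_L}=\sup_{\xi\neq0}\frac{\|(D')^{-1}\xi\|^2}{\|D^{-1}\xi\|^2}=\|(D')^{-1}D\|^2=\|I-XY\|^2 .$$

Let $z$ equal $4$ on $[0,1/3)$ and $1$ on $[1/3,1]$. Then $(I-X_0Y_0)z$ takes the values $4$ and $2$ on these intervals. Its squared norm is $8$, whereas $\|z\|^2=6$. So the ratio comes arbitrarily close to $4/3$. □

## Appendix F

*Proof of Proposition 3.3:* Take $x_0=1$ throughout.

(a) Let $T=Q=1$, so that $\xi=\psi_0$. By (E.2), for $k>1$ and $h>0$ we can approximate

$$M=k\,\psi_0\otimes\psi_0,\qquad M'=M+h\,\psi_{1/k}\otimes\psi_{1/k}.$$

For these operators, $D^{-1}\xi=\psi_0/(1+k)$, while $(D')^{-1}\xi\to\frac12\mathbf 1_{[0,1/k)}$ as $h\to\infty$. The ratio tends to $(1+k)^2/(4k)$, which is unbounded in $k$.

In (b) and (c), the chain starts in regime 1 and jumps at rate one to the absorbing regime 2. Let $\tau$ be the jump time. Take $Q=\mathbf 1_{\{2\}}$ and $s(1)=1$.

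(b) Let $A=\mathbf 1_{\{2\}}$ and $s(2)=\sigma>0$. The limits of (2.1) as $T\to\infty$ satisfy

$$P_2=\frac{1+\sqrt{1+\sigma\theta}}{\sigma},\qquad P_1+P_1^2=P_2 .$$

As in Appendix D, $2V_L$ tends to $\partial_\theta P_1$ at $\theta=1$, which is the right side of (4.1). It is positive at $\sigma=1$ and tends to zero as $\sigma\downarrow0$.

(c) Let $n=\mathbf 1_{\{2\}}$, $s(2)=0$ and $s'(2)=1$. Theorem 3.1(ii) applies to the improved game with $\kappa=1$. Since $V_F'$ is positive and nondecreasing in $T$, the value $V_L'$ stays bounded away from zero as $T\to\infty$.

We show that $V_L\to0$. Let $T\ge16$, $k=T^{1/4}$ and $g(t)=\big((1-kt)^+\big)^2$. Define a continuous adapted process $x$ by setting $x=g$ before $\tau$. If $\tau\ge1/k$, let $x=0$ afterwards. If $\tau<1/k$, let $x$ be affine on $[\tau,\tau+1]$ and equal to a constant $h$ afterwards, where $h$ is chosen so that

$$\int_\tau^Tx\,dt=\ddot g(\tau)-\dot g(\tau).$$

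Then $h=O(k^2/T)$, uniformly in $\tau$.

This process is the state generated by $u_1=\dot g\,\mathbf 1_{\{t<\tau\}}$, $u_2=0$ and $u_L=\dot x\,\mathbf 1_{\{t>\tau\}}$. On $\{t<\tau\}$,

$$K^*\eta(t)=\mathbb E\Big[\int_t^T\mathbf 1_{\{r>\tau\}}x(r)dr\,\Big|\,\mathcal F_t\Big]=\int_t^\infty e^{-(r-t)}\big(\ddot g(r)-\dot g(r)\big)dr=-\dot g(t).$$

Thus (3.1) holds, and $(u_1,u_2)$ is the followers' response to $u_L$. The leader pays only on $\{\tau<1/k\}$, an event of probability at most $1/k$. Its cost there is $O(1+h^2T)=O(1)$. Hence $V_L=O(T^{-1/4})$. □

*Proof of Theorem 4.1:* By (B.2), the subspace $\{f\in\mathbb H:\widehat f=0\}$ is invariant under $K$. Let $K_0$ be the restriction of $K$ to it, and put $M_0=K_0sK_0^*\ge0$. The component of $K^*\eta$ in this subspace is $K_0^*\check\eta$. For any $u_L$, equations (3.1) and (B.2) therefore give

$$(I+M_0)\check\eta=K_0\sqrt n\,\check u_L+\sqrt{q_f}\,z,$$

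where $dz=Az\,dt+C(z+\widehat x)dW$ and $z(0)=0$.

Since $\widehat z=0$, we have $\frac d{dt}\mathbb Ez^2\le\omega\,\mathbb Ez^2+\mathbb E[C^2\widehat x^2]$. Gronwall's inequality gives $\|\sqrt{q_f}\,z\|^2\le\nu\|\widehat\eta\|^2$. Moreover, $K_0nK_0^*\le\kappa M_0\le\frac\kappa4(I+M_0)^2$. It follows that

$$\|\check\eta\|\le\tfrac{\sqrt\kappa}2\|u_L\|+\sqrt\nu\,\|\widehat\eta\|,\qquad2J_L\le(1+2\nu)\|\widehat\eta\|^2+\big(1+\tfrac\kappa2\big)\|u_L\|^2 .$$

Because $\gamma_-\|\widehat\eta\|^2\le\mathbb E\int_0^T\bar q_l\widehat x^2dt$, minimizing over $u_L$ yields

$$V_L\le\max\Big\{\frac{1+2\nu}{\gamma_-},\,1+\frac\kappa2\Big\}V_G .$$

In the improved game, the choice $u_L=0$ and Theorem 3.1(ii) give

$$V_G'\le\tfrac{\gamma_+}2\|(D')^{-1}\xi\|^2\le\gamma_+V_F'\le\gamma_+V_F\le\gamma_+\rho\,V_L .$$

Combining the last two displays completes the proof. □
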